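# Exact Error Floor and Minimax Round Complexity for Federated Fine-tuning with Lipschitz Gradient Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$K$ routing biases the gradients used in federated fine-tuning of Sparse Mixture-of-Experts (SMoE) models. Tran et al. (2026) model this by an $L_B$-Lipschitz bias that has size $b$ at the optimum of an $L$-smooth, $\mu$-Polyak–Łojasiewicz (PL) objective. For $L_B<\mu/2$, they prove $O(1/\sqrt T)$ convergence to an error floor. We determine the minimax behavior of this model. The threshold for convergence is $L_B<\mu$, and the optimal floor is exactly $\mu b^2/(2(\mu-L_B)^2)$. Federated averaging approaches this floor at rate $O(1/T)$, without bounded gradients. With $C$ clients, $\Gamma$ local queries, variance $\sigma^2$ and initial excess $\Delta$, the optimal number of rounds to come within $\epsilon$ of the floor is
$$\frac{L}{\mu-L_B}\log\frac{\Delta}{\epsilon}+\frac{L\sigma^2}{(\mu-L_B)^2\,C\Gamma\epsilon}$$
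up to universal constants, provided $L/\mu$ and $\Delta/\epsilon$ exceed universal constants. The lower bound holds for all randomized algorithms, even those that see exact loss values.

## 1. Introduction

In federated SMoE fine-tuning, each client evaluates as many experts as its budget permits. The other experts receive no gradient, so the aggregated update is biased. Tran et al. (2026, Theorem 4.1) show that after $T$ rounds of federated averaging (FedAvg),
$$\mathbb E F(\Theta^T)-F^*\le O\!\left(\frac{G^2(L+L_{\rm eff}^2)}{\mu'\sqrt{T\Gamma}}\right)+\frac{2b^2}{\mu'},\qquad \mu'=\mu-\frac{4L_B^2}{\mu}>0. \tag{1}$$
Here $G^2$ bounds the second moment of the stochastic gradients and $L_{\rm eff}=L+L_B$. They interpret the last term as an irreducible floor. However, an upper bound for one method cannot show which costs are unavoidable.

Existing lower bounds do not settle the question. Write $\lambda=\mu-L_B$. Unbiased PL problems need order $L/\mu$ steps per constant factor of accuracy (Yue et al., 2023; Ou & Wang, 2026). For $L_B$ near $\mu$, lower bounds for contractions give order $\mu/\lambda$ steps even on a perfectly conditioned quadratic (Park & Ryu, 2022; Jang & Ryu, 2026). Together these results give the **sum** of the two costs, while biased SGD pays their **product** (Ajalloeian & Stich, 2020). We prove that the product is necessary.

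| Result | Bias | Floor | Rounds to reach floor $+\,\epsilon$ |
|---|---|---|---|
| Tran et al., FedAvg | $L_B<\mu/2$ | $2b^2/\mu'$ | $O(\epsilon^{-2})$ |
| Ou & Wang, one machine | none | $0$ | $\Omega\big(\frac L\mu\log\frac\Delta\epsilon+\frac{L\sigma^2}{\mu^2\epsilon}\big)$ |
| Contractions, one machine, deterministic | $\mu/2\le L_B<\mu$, $b=0$ | $0$ | $\Omega\big(\frac\mu\lambda\log\frac\Delta\epsilon\big)$ |
| **Theorem 4.1**, FedAvg | $L_B<\mu$ | $\mu b^2/(2\lambda^2)$ | $O(\epsilon^{-1})$ |
| **Corollary 1**, minimax | $L_B<\mu$ (necessary) | $\mu b^2/(2\lambda^2)$ (exact) | $\asymp\frac L\lambda\log\frac\Delta\epsilon+\frac{L\sigma^2}{\lambda^2C\Gamma\epsilon}$ |

*Table 1. Comparison with earlier bounds.*

Our contributions are as follows.

- We sharpen (1) for the same algorithm with different step sizes. The admissible range of $L_B$ doubles, the floor falls by a factor of at least $3$, and the rate becomes $O(1/T)$, with linear speedup in the noise term.
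- We prove that no algorithm can improve this range or this floor.
- Our main technical result is a matching lower bound on the number of rounds. On a single machine it exceeds the two terms of the known PL lower bound by the unbounded factors $\mu/\lambda$ and $(\mu/\lambda)^2$.

## 2. Preliminaries

**Definition 1 (Biased Federated Oracle).** The objective is $F=\sum_{c=1}^Cp_cF_c$, with $p_c\ge0$, $\sum_cp_c=1$ and $F^*=\inf F>-\infty$. A query $\Theta$ at client $c$ returns $F_c(\Theta)$ and a random vector $g_c(\Theta)$ with mean $\bar g_c(\Theta)$. Each query uses fresh independent randomness. We write $\bar g=\sum_cp_c\bar g_c$ and call $B=\nabla F-\bar g$ the aggregate bias.

In the SMoE application, $\Theta$ collects the adapter parameters and $g_c$ is the gradient masked by the router. Our upper bounds do not use the values $F_c(\Theta)$.

**Definition 2 ($T$-Round Algorithm).** In each of $T$ rounds, every client makes $\Gamma$ queries. A query may depend on a shared random seed, on all answers from earlier rounds, and on the client's own answers in the current round. The output $\hat\Theta$ may depend on the seed and on all answers.

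**Definition 3 (FedAvg and Minibatch SGD).** Both methods start at $\Theta^0=0$. FedAvg sets
$$\Theta_c^{t,0}=\Theta^t,\qquad\Theta_c^{t,k+1}=\Theta_c^{t,k}-\frac{\eta_t}{\Gamma}g_c(\Theta_c^{t,k}),\qquad \Theta^{t+1}=\sum_cp_c\Theta_c^{t,\Gamma}.$$
Minibatch SGD is identical, except that all $\Gamma$ gradients are evaluated at $\Theta^t$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## 3. Why Existing Hard Instances Do Not Combine

Two obstacles motivate our construction.

### 3.1 Obstacle 1: The PL Constant Must Be Nearly Exact

Let $b=0$. Then $\|B(\Theta)\|$ is at most $L_B$ times the distance to the minimizers, while $\|\nabla F(\Theta)\|$ is at least $\mu$ times that distance. The bias can nearly cancel the gradient only where both bounds are nearly tight. Known hard PL functions control $\mu$ up to a constant factor. We must control it up to a factor $1+O(\lambda/\mu)$.

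### 3.2 Obstacle 2: Gates Damage the PL Inequality

A shift-like bias can force an algorithm to discover $m\approx\mu/\lambda$ directions in order. To multiply the costs, we place a gate that takes $N\approx L/\mu$ queries to open between each pair of directions. The margin in Obstacle 1 can absorb the effect of only about one small gate. Since PL is a global condition, the gates must switch each other off at every point, including points that no descent method visits.

## 4. Convergence Analysis

### 4.1 Assumptions

**Assumption 1 (Smoothness).** Each $\nabla F_c$ is $L$-Lipschitz.

**Assumption 2 (PL Condition).** For all $\Theta$, $\|\nabla F(\Theta)\|^2\ge2\mu(F(\Theta)-F^*)$, where $0<\mu\le L$.

**Assumption 3 (Bounded Variance).** For all $c$ and $\Theta$, $\mathbb E\|g_c(\Theta)-\bar g_c(\Theta)\|^2\le\sigma^2$.

**Assumption 4 (Lipschitz Bias).** The map $B$ is $L_B$-Lipschitz, and $\|B(\Theta^*)\|\le b$ at every minimizer $\Theta^*$.

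The proof of (1) evaluates $B$ at the minimizer nearest to the current iterate, so $b$ has the same meaning there. The next assumption is needed only for FedAvg.

**Assumption 5 (Client Dissimilarity).** Each $\bar g_c$ is $L_{\rm eff}$-Lipschitz, and $\sum_cp_c\|\bar g_c(\Theta)-\bar g(\Theta)\|^2\le\zeta^2$ for all $\Theta$.

Tran et al. use the first property in their drift lemma. Their second-moment bound implies the second with $\zeta=G$. We use neither that bound nor their bounded-divergence assumption (see Appendix B).

### 4.2 Upper and Lower Bounds

For $L_B<\mu$, define
$$\lambda=\mu-L_B,\qquad \mathcal E_\star=\frac{\mu b^2}{2\lambda^2},\qquad C_p=\Big(\sum_cp_c^2\Big)^{-1}.$$
Equal weights give $C_p=C$.

**Theorem 4.1 (Convergence to the Exact Floor).** *Let Assumptions 1–4 hold with $L_B<\mu$, and let $F(0)-F^*\le\mathcal E_\star+\Delta$ with $\Delta\ge0$. Set $T_0=\lfloor T/2\rfloor$ and $\eta_t=3/(12L+\lambda(t-T_0)_+)$. Then*
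$$\mathbb EF(\Theta^T)-F^*\le\underbrace{\mathcal E_\star}_{\text{Bias Error}}+\underbrace{\Delta e^{-\lambda T_0/(4L)}+\frac{12L\sigma^2}{\lambda^2C_p\Gamma T}}_{\text{Optimization Error}}+\underbrace{\frac{2\mu}{\lambda^2}\,b_T(2b+b_T)}_{\text{Drift Error}} .$$
*For Minibatch SGD, $b_T=0$. For FedAvg under Assumption 5, $b_T=24L(\zeta+\sigma/\sqrt\Gamma)/(\lambda T)$.*

To compare floors, put $\rho=L_B/\mu<1/2$. The floor in (1) equals $\mathcal E_\star$ times $4(1-\rho)^2/(1-4\rho^2)$. This ratio is at least $3$, because $4(1-\rho)^2-3(1-4\rho^2)=(1-4\rho)^2$. It diverges as $\rho\to1/2$.

Let $\mathcal P$ be the class of instances that have equal weights, satisfy Assumptions 1–4, and have $F(0)-F^*\le\mathcal E_\star+\Delta$.

**Theorem 4.2 (Lower Bound for All Algorithms).** *There are universal constants $\kappa_0,c_0>0$ with the following properties. Let $C\ge2$ and $\Gamma\ge1$, or let $C=\Gamma=1$.*

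*(i) Let $0\le L_B<\mu$, $L\ge\kappa_0\mu$, $b,\sigma\ge0$ and $0<\epsilon\le2^{-24}\Delta$. Suppose that*
$$T\le c_0\left(\frac L\lambda\log\frac\Delta\epsilon+\frac{L\sigma^2}{\lambda^2C\Gamma\epsilon}\right).$$
*Then in some finite dimension, every $T$-round algorithm has $\mathbb EF(\hat\Theta)-F^*>\mathcal E_\star+\epsilon$ on some instance in $\mathcal P$.*

*(ii) Let $L_B\ge\mu$, and fix any $T$ and $\alpha<1$. In some finite dimension, every $T$-round algorithm has $\mathbb EF(\hat\Theta)-F^*\ge\alpha$ on some instance satisfying Assumptions 1–4 with $b=\sigma=0$ and $F(0)-F^*=1$.*

The hard instances have a unique minimizer and the same bias at every client. They also satisfy Assumption 5 with a finite $\zeta$. Both theorems are proved in Appendix A, and together they give the minimax complexity.

**Corollary 1 (Minimax Round Complexity).** *Take parameters as in Theorem 4.2(i). Let $T^*(\epsilon)$ be the least $T$ for which, in every dimension, some $T$-round algorithm has expected gap at most $\mathcal E_\star+\epsilon$ on all of $\mathcal P$. Then*
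$$T^*(\epsilon)\asymp\frac{L}{\mu-L_B}\log\frac\Delta\epsilon+\frac{L\sigma^2}{(\mu-L_B)^2C\Gamma\epsilon}.$$

The floor is therefore irreducible with exactly the constant in $\mathcal E_\star$. Even when $b=0$ and there is no floor, the bias slows every algorithm. Additional clients or local queries reduce only the second term.

## 5. Methodology: The Gated Shift Instance

The hard instance has two mechanisms. A **shift bias** hides each coordinate of the optimum behind the previous one. **Self-cancelling gates** delay the passage from one coordinate to the next.

Fix smooth, odd, nondecreasing functions $\Phi$ and $\Psi$ such that:

- $\Phi(y)=y$ on $[0,1]$, $\Phi'\le1$, and $\Phi$ is constant on $[2,\infty)$. In particular $|\Phi|\le2$.
- $\Psi=0$ on $[0,1/2]$ and $\Psi=1$ on $[1,\infty)$.

Put $\chi=1-|\Psi|$. The parameters are integers $m,n\ge1$, an even integer $N\ge2$, and a universal constant $\delta\in(0,1]$ fixed in Lemma 3. Set
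$$q=16^{-1/m},\qquad a_j=q^j,\qquad \tau=\frac1{8m},\qquad\psi(y)=\int_0^y\Psi(y'/\tau)\,dy'.$$
Order the coordinates as
$$x=(u_1,z_1,u_2,z_2,\dots,u_n,z_n,u_{n+1},\dots,u_{n+m})\in\mathbb R^D,\qquad u_j\in\mathbb R,\quad z_i\in\mathbb R^N.$$
Thus $D=D_0+m$ with $D_0=n(N+1)$. The optimum $x^*$ has $u_j=a_j$ and $z_i=0$. We write $\tilde x=x-x^*$.

### 5.1 Shift Bias

Define two clipped versions of $u_j$:
$$r_j=a_j\big(\Phi(u_j/a_j)-\tau\big)_+,\qquad s_j=a_j\,\psi(r_j/a_j).$$
Both are nondecreasing and $1$-Lipschitz in $u_j$. They satisfy $0\le s_j\le r_j\le2a_j$, and $s_j=0$ when $r_j\le\tau a_j/2$. Let
$$\beta=\frac{q}{\psi(1-\tau)}\le\frac{q}{1-2\tau}<e^{-2/m},$$
where the last step uses $1-\frac1{4m}\ge e^{-1/(3m)}$.

The bias $\mathsf B(x)$ has $u_{j+1}$-component $\beta s_j-a_{j+1}$ for $1\le j<n+m$, and all its other components are zero. It is smooth, bounded and $\beta$-Lipschitz, and $\mathsf B(x^*)=0$.

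### 5.2 Self-Cancelling Gates

**Client weights.** Split the clients into an odd group and an even group, of sizes $\lceil C/2\rceil$ and $\lfloor C/2\rfloor$. For $1\le l\le N$, let $w_{c,l}$ be $C$ divided by the size of the group of $c$ if $l$ has that group's parity, and $0$ otherwise. Set $w_{c,N+1}=1$. The weights lie in $[0,3]$ and average to $1$ over clients. If $C=1$, all weights equal $1$.

**Gate chain.** For $y\in\mathbb R^{N+1}$, with $y_0=1$, define
$$\ell(y,y')=4-2\Psi(y)-|\Psi(y)|\Phi(y'),\qquad\Omega_c(y)=\sum_{l=1}^{N+1}w_{c,l}\,\ell(y_{l-1},y_l)+2+\Phi(y_{N+1}).$$
The scalar link $\ell$ is a variant of the one in Carmon et al. (2020). It takes values in $[0,8]$, and both of its partial derivatives are nonpositive.

**Placement.** For $i\le n$ with $r_i>0$, put
$$y_{i,l}=\frac{Nz_{i,l}}{\delta^2r_i}\ \ (1\le l\le N),\qquad y_{i,N+1}=\frac{N\beta u_{i+1}}{\delta r_i},\qquad S_i=\sum_{j>i}\Big(\frac{128\,r_j}{r_i}\Big)^4,$$
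$$W_{c,i}=\frac\delta N\,s_i\,r_i\,\chi(S_i)\,\Omega_c(y_i).$$
Set $W_{c,i}=0$ when $r_i=0$. Each $W_{c,i}$ is nonnegative. It is $C^2$, because it vanishes for $r_i\le\tau a_i/2$ and each $r_j^4$ is $C^2$. The client objectives are
$$f_c(x)=\tfrac12\|\tilde x\|^2+\sum_{i=1}^nW_{c,i}(x).$$
Dropping the index $c$ denotes the client average, which amounts to setting every weight to $1$.

The term $\Phi(y_{N+1})$ cancels the signal that the bias sends to $u_{i+1}$ until all of $z_i$ has been discovered. The factor $\chi(S_i)$ removes gate $i$ once a later $r_j$ becomes comparable to $r_i$.

Call $i\le n$ **active** at $x$ if $r_i>0$ and $S_i\le1$. An inactive gate vanishes in a neighborhood of $x$. An active one satisfies
$$r_j\le r_i/128\quad\text{for all } j>i. \tag{2}$$

## 6. Related Work

**Biased optimization.** Ajalloeian & Stich (2020) analyze single-machine SGD under PL with relative and absolute bias, and Demidovich et al. (2023) unify such conditions. Lemma 1 converts a Lipschitz bias into their form. After this conversion, the minibatch case of Theorem 4.1 is their recursion with the step-size schedule of Stich (2019b). The FedAvg case adds the averaged-iterate argument of Stich (2019a); see Haddadpour & Mahdavi (2019) for unbiased local SGD under PL. An analogous threshold appears in performative prediction (Perdomo et al., 2020). The tightness example of Ajalloeian & Stich concerns the stationary points of SGD. Hu et al. (2016) and Shyam & Bullins (2026) prove lower bounds for biases of bounded magnitude.

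**Lower bounds under PL.** Yue et al. (2023) prove the deterministic bound using a chain with geometrically decaying amplitudes, and Bai et al. (2024) extend it to networks. Masiha et al. (2026) and Ou & Wang (2026) obtain the noise term. All of these oracles are unbiased.

**Distinction from earlier constructions.** We borrow random rotations from Woodworth & Srebro (2016) and Carmon et al. (2020), and the parity split from Arjevani & Shamir (2015). Bernoulli hiding and the idea of a smooth test for a vanishing tail come from Arjevani et al. (2023). Shift operators are the classical hard contractions. The new ingredient is a gate that cancels the bias signal while changing the PL constant by only a factor $1-O(1/m)$.

## 7. Conclusion

Under the PL condition with a Lipschitz gradient bias, the margin $\mu-L_B$ determines whether convergence is possible, the exact floor, and the optimal number of rounds. Improving any of these in the worst case requires changing the bias or using more of its structure than Lipschitz continuity.

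## Appendix A. Proofs

### A.1 Key Lemmas

Lemmas 1–2 are used for the upper bound and Lemmas 3–8 for the lower bound. Both parts use quadratic growth (Karimi et al., 2016): a smooth $\mu$-PL function has a nonempty set $\mathcal S^*$ of minimizers, and
$$F(\Theta)-F^*\ge\tfrac\mu2\operatorname{dist}(\Theta,\mathcal S^*)^2. \tag{3}$$

**Lemma 1 (One Biased Step).** *Let Assumptions 1, 2 and 4 hold with $\rho=L_B/\mu<1$. Then $\|B\|\le b+\rho\|\nabla F\|$ everywhere. If $\gamma\le1/L$ and $\hat g$ has mean $\bar g(\Theta)+E$ and variance at most $v$, then*
$$\mathbb EF(\Theta-\gamma\hat g)-F^*\le(1-\gamma\lambda)(F(\Theta)-F^*)+\frac{\gamma\mu}{2\lambda}(b+\|E\|)^2+\frac{L\gamma^2v}2 .$$

*Proof.* PL and (3) give $\mu\operatorname{dist}(\Theta,\mathcal S^*)\le\|\nabla F(\Theta)\|$. Comparing $B(\Theta)$ with its value at a nearest minimizer proves the first claim. Smoothness and $\gamma L\le1$ give
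$$\mathbb EF(\Theta-\gamma\hat g)\le F(\Theta)-\frac\gamma2\|\nabla F(\Theta)\|^2+\frac\gamma2\|B(\Theta)-E\|^2+\frac{L\gamma^2v}2 .$$
By convexity of the square, $\|B-E\|^2\le\rho\|\nabla F\|^2+(b+\|E\|)^2/(1-\rho)$. Now apply PL and $(1-\rho)\mu=\lambda$. ∎

**Lemma 2 (Client Drift).** *Consider round $t$ of FedAvg under Assumptions 3 and 5, with $L_B\le L$ and $\eta_t\le1/(4L)$. Put $H=\zeta+\sigma/\sqrt\Gamma$, $\bar\Theta^k=\sum_cp_c\Theta_c^{t,k}$ and $E_k=\sum_cp_c\bar g_c(\Theta_c^{t,k})-\bar g(\bar\Theta^k)$. Then $\mathbb E\|E_k\|^2\le(4L\eta_tH)^2$.*

*Proof.* For a random family $Y=(Y_c)$, let $\|Y\|_*^2=\mathbb E\sum_cp_c\|Y_c-\sum_{c'}p_{c'}Y_{c'}\|^2$. This seminorm is at most its uncentered version. Let $\Xi=\max_{k\le\Gamma}\|(\Theta_c^{t,k})_c\|_*$.

Since $L_{\rm eff}\le2L$, we have $\|(\bar g_c(\Theta_c^{t,k}))_c\|_*\le\zeta+2L\Xi$. The accumulated noise of each client is a martingale with second moment at most $\Gamma\sigma^2$. Summing the local updates gives $\Xi\le\eta_tH+2L\eta_t\Xi$, so $\Xi\le2\eta_tH$. Finally, Jensen's inequality gives $\mathbb E\|E_k\|^2\le(2L\Xi)^2$. ∎

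**Lemma 3 (Nearly Exact PL Constant).** *For a sufficiently small universal $\delta$, we have $f(x^*)=0$, and everywhere*
$$f\ge\tfrac12\|\tilde x\|^2,\qquad\|\nabla f\|^2\ge2\Big(1-\frac1{4m}\Big)f .$$

*Proof.* Hidden constants in this proof do not depend on $\delta$. The first inequality holds because the gates are nonnegative. At $x^*$ we have $r_{i+1}/r_i=q>1/128$, so no gate is active and $f(x^*)=0$.

*Step 1: the chain.* We have $0\le\Omega\lesssim N$. Each $\partial_l\Omega$ is bounded and vanishes when $|y_l|\ge2$, so $|\langle y,\nabla\Omega\rangle|\lesssim N$. Moreover,
$$\partial_{N+1}\Omega=\chi(y_N)\Phi'(y_{N+1})\in[0,1].$$
If this derivative is nonzero, then $|y_N|<1$. Let $l\le N$ be the first index with $|y_l|<1$. Then $|y_{l-1}|\ge1$, and so $\partial_l\Omega\le-|\Psi(y_{l-1})|\Phi'(y_l)=-1$. In all cases, therefore,
$$\|(\partial_l\Omega)_{l\le N}\|\ge\partial_{N+1}\Omega. \tag{4}$$

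*Step 2: one gate.* Among the gates, only $W_i$ depends on $z_i$. Expanding $\|\tilde x+\sum_i\nabla W_i\|^2$ gives
$$\|\nabla f\|^2-2f\ge\sum_{i\text{ active}}\Lambda_i,\qquad\Lambda_i=\|\nabla_{z_i}W_i\|^2+2\langle\nabla W_i,\tilde x\rangle-2W_i .$$
Fix an active $i$ and put $\phi_i=s_i\chi(S_i)\partial_{N+1}\Omega(y_i)\in[0,r_i]$. We have $W_i\lesssim\delta r_i^2$. Since $\partial_{z_{i,l}}W_i=\delta^{-1}s_i\chi(S_i)\partial_l\Omega$, inequality (4) gives $\|\nabla_{z_i}W_i\|\ge\phi_i/\delta$. The chain rule splits $\langle\nabla W_i,\tilde x\rangle$ into three parts.

(a) The dependence through $z_i$ and $u_{i+1}$ in the numerators of $y_i$ contributes
$$\frac\delta Ns_ir_i\chi(S_i)\langle y_i,\nabla\Omega\rangle-\beta a_{i+1}\phi_i\ge-O(\delta r_i^2)-a_i\phi_i .$$

(b) Consider the dependence through $r_i$, including that of $s_i$. We have $|\partial_{r_i}(s_ir_i)|\le2r_i$, $|\partial_{r_i}\chi(S_i)|\lesssim1/r_i$ and $|\partial_{r_i}\Omega(y_i)|=|\langle y_i,\nabla\Omega\rangle|/r_i$. Thus $|\partial_{r_i}W_i|\lesssim\delta r_i$. Also $|r_i'(u_i)(u_i-a_i)|\le a_i$, because $r_i'$ vanishes outside $[0,2a_i]$. This part is at least $-O(\delta r_ia_i)$.

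(c) Consider the dependence through $r_j$ in $S_i$, for $j>i$. Only indices with $r_j>0$ contribute, and $\partial_{r_j}W_i\le0$. We claim that $r_j'(u_j)(u_j-a_j)\le2r_j$. Indeed, the left side is positive only if $a_j<u_j<2a_j$, and there it is at most $a_j\le2r_j$. This part is therefore at least
$$2\sum_{j>i}r_j\partial_{r_j}W_i=\frac{8\delta}Ns_ir_i\,\Omega\,S_i\chi'(S_i)\ge-O(\delta r_i^2).$$

Since $r_i\le2a_i$, these bounds give $\Lambda_i\ge\phi_i^2/\delta^2-2a_i\phi_i-O(\delta a_ir_i)$. The first two terms together are at least $-\min\{\delta^2a_i^2,\,2a_ir_i\}$. Bounding this minimum by the geometric mean, we obtain
$$\Lambda_i\ge-O\big(\delta a_i^{3/2}r_i^{1/2}\big).$$

*Step 3: all gates.* If no gate is active, the claim follows. Otherwise let $i_0$ be the first active index. By (2), the active $r_i$ decrease geometrically from $r_{i_0}\le2a_{i_0}$. Hence $\sum_i\Lambda_i\ge-O(\delta a_{i_0}^2)$.

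For $i_0<j\le i_0+m$ we have $a_j\ge a_{i_0}/16$, and (2) gives $r_j\le a_{i_0}/64\le a_j/4$. Thus $\Phi(u_j/a_j)\le1/4+\tau<1/2$, so $u_j\le a_j/2$. Summing over these $m$ indices,
$$2f\ge\|\tilde x\|^2\ge m\,a_{i_0}^2/1024 .$$
Consequently $\|\nabla f\|^2-2f\ge-O(\delta/m)\,f$. A small universal $\delta$ finishes the proof. ∎

From now on $\delta$ is fixed and absorbed into universal constants.

**Lemma 4 (Smoothness).** *We have $\|\nabla^2f_c\|\lesssim N$, uniformly in $m$ and $n$. Each $\nabla W_{c,i}$ is bounded.*

*Proof.* Fix $x$, an active $i$, and a direction $v$ with $u_j$-component $v_j$ and $z_i$-component $v_{z_i}$. Put
$$\|v\|_i^2=\|v_{z_i}\|^2+v_i^2+v_{i+1}^2+\sum_{j>i}(r_j/r_i)^2v_j^2,\qquad\omega=\|v\|_i/r_i .$$
Dots denote derivatives at $x$ along $v$. Say that $Y$ has *type* $(M,\omega)$ if $|Y|\lesssim M$, $|\dot Y|\lesssim M\omega$ and $|\ddot Y|\lesssim M\omega^2$. A product of quantities of types $(M,\omega)$ and $(M',\omega)$ has type $(MM',\omega)$.

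Where $r_j>0$, we have $|\dot r_j|\le|v_j|$ and $|\ddot r_j|\lesssim v_j^2/a_j\lesssim v_j^2/r_j$. So $r_i$ has type $(r_i,\omega)$ and $1/r_i$ has type $(1/r_i,\omega)$. Since $|\psi'|\le1$ and $|\psi''(y)|\lesssim1/y$, the quantity $s_i$ also has type $(r_i,\omega)$.

Let $Y=\sum_{j>i}r_j^4\le r_i^4$. By Cauchy–Schwarz,
$$|\dot Y|\le4Y^{1/2}\Big(\sum_{j>i}r_j^2v_j^2\Big)^{1/2}\le4r_i^4\omega,\qquad|\ddot Y|\lesssim\sum_{j>i}r_j^2v_j^2\le r_i^4\omega^2 .$$
Thus $S_i$ and $\chi(S_i)$ have type $(1,\omega)$.

Let $v_{(l)}$ be the component of $v$ along the coordinate in the numerator of $y_{i,l}$. Put $\omega_l=\omega+N|v_{(l)}|/r_i$, so that $\sum_{l=1}^{N+1}\omega_l^2\lesssim N^2\omega^2$. If $|y_{i,l}|\le2$, then $y_{i,l}$ has type $(1,\omega_l)$. Otherwise $\Phi$, $\Psi$ and $|\Psi|$ are constant near $y_{i,l}$. In both cases, these three functions of $y_{i,l}$ have type $(1,\omega_l)$. Summing over the links gives
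$$|\dot\Omega_c|\lesssim\sum_l\omega_l\lesssim N^{3/2}\omega,\qquad|\ddot\Omega_c|\lesssim\sum_l\omega_l^2\lesssim N^2\omega^2 .$$
So $\Omega_c(y_i)$ has type $(N,\sqrt N\omega)$, and $W_{c,i}$ has type $(r_i^2,\sqrt N\omega)$. This bounds its gradient and gives $|\ddot W_{c,i}|\lesssim N\|v\|_i^2$.

For fixed $j$, inequality (2) bounds the sum of $(r_j/r_i)^2$ over active $i<j$ by $\sum_{k\ge1}128^{-2k}<1$. Hence $\sum_{i\text{ active}}\|v\|_i^2\le3\|v\|^2$, which proves the Hessian bound. ∎

To cover small $L_B$, including $L_B=0$, we move the bias into the objective.

**Lemma 5 (Unbiased Variant).** *Let $m=1$ and define*
$$P(x)=\sum_{j=1}^{n}(\beta s_j-a_{j+1})\,a_{j+1}\big(\Phi(u_{j+1}/a_{j+1})-1\big).$$
*Then $\nabla P$ is bounded, $\|\nabla^2P\|\lesssim1$ and $|P|\le f/6$. The function $f-P$ is $e^{-1}$-PL with minimum $0$.*

*Proof.* The $j$-th summand is $a_j^2$ times one fixed function of $(u_j/a_j,u_{j+1}/a_j)$, and this function has bounded derivatives. This gives the first two claims.

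Next, $P$ is the inner product of $\mathsf B$ with a $1$-Lipschitz map that vanishes at $x^*$, and $\beta\le1/12$ when $m=1$. Hence $|P|\le\beta\|\tilde x\|^2\le f/6$ and $\|\nabla P\|\le2\beta\|\tilde x\|\le\sqrt{2f}/6$. By Lemma 3,
$$\|\nabla(f-P)\|^2\ge\Big(\frac{\sqrt3}2-\frac16\Big)^2\,2f\ge0.41\cdot2(f-P).\qquad∎$$

Let $(\mathsf f_c,\mathsf b)$ denote either the *biased pair* $(f_c,\mathsf B)$ or, when $m=1$, the *unbiased pair* $(f_c-P,0)$. In both cases the average $\mathsf f$ has unique minimizer $x^*$, has minimum $0$, and is PL with constant $\mu_0=e^{-1/m}$. Define
$$h_c=\mathsf f_c-\tfrac12\|x\|^2,\qquad\Sigma_c=\nabla h_c-\mathsf b,\qquad\tau_0=\frac{\tau\delta^2a_{n+m}}{8N}.$$
Call a coordinate *small* if its absolute value is at most $\tau_0$. Let $\operatorname{prog}(x)$ be the position of the last coordinate that is not small, or $0$ if all are small. Call $z_{i,l}$ *blocked* for client $c$ if $w_{c,l}=0$.

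**Lemma 6 (One Coordinate at a Time).** *The entries of $\Sigma_c(x)$ beyond position $\operatorname{prog}(x)+1$ vanish. The entry at that position has absolute value at most $6/\delta$, and it vanishes if the coordinate is blocked for $c$.*

*Proof.* Consider a coordinate beyond position $\operatorname{prog}(x)$, so that it and all later coordinates are small. If $u_j$ is small, then $r_j$ and $s_j$ vanish in a neighborhood. If $s_i>0$, then $r_i\ge\tau a_i/2$, so a small coordinate in the numerator of $y_{i,l}$ gives $|y_{i,l}|\le1/4$. Direct differentiation now yields the following entries, where a product containing $s_i=0$ is read as zero.

| Coordinate | Entry of $\Sigma_c(x)$ |
|---|---|
| $u_1$ | $-a_1$ |
| $z_{i,l}$ | $-\delta^{-1}w_{c,l}\,s_i\,\lvert\Psi(y_{i,l-1})\rvert$ |
| $u_{i+1}$ with $i\le n$ | $-a_{i+1}+\beta s_i\chi(y_{i,N})-(\beta s_i-a_{i+1})=-\beta s_i\lvert\Psi(y_{i,N})\rvert$ |
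| $u_{i+1}$ with $i>n$ | $-\beta s_i$ |

The table also holds for the unbiased pair, because $\partial_{u_j}P$ equals the $u_j$-component of $\mathsf B$ whenever $u_j$ is small. Every entry other than that of $u_1$ vanishes when the preceding coordinate is small. The other two claims can be read from the table. ∎

For a $d\times D$ matrix $U$ with orthonormal columns and a radius $R$, put $\chi_R(X)=\chi(\|X\|/R)$ and
$$F_c^U(X)=\tfrac12\|X\|^2+\chi_R(X)h_c(U^\top X),\qquad B^U(X)=\chi_R(X)\,U\mathsf b(U^\top X).$$

**Lemma 7 (Embedding).** *There are a universal $c_1$ and a radius $R>2\|x^*\|$, independent of $d$ and $U$, with the following properties. Each $F_c^U$ is $c_1N$-smooth. The average $F^U$ is $\mu_0$-PL, has minimum $0$ attained only at $Ux^*$, and satisfies $F^U(0)\le m$. The map $B^U$ is $e^{-2/m}$-Lipschitz and vanishes at $Ux^*$.*

*Proof.* Let $M<\infty$ bound $|h_c(0)|$, $\|\nabla h_c\|$ and $\|\mathsf b\|$, and let $R\ge2$. The first two derivatives of $\chi_R$ are $O(1/R)$ and $O(1/R^2)$, and $|h_c(U^\top X)|\le2MR$ on its support. Therefore $\|\nabla^2F_c^U\|\lesssim N+M/R$, and $B^U$ has Lipschitz constant at most $\beta+O(M/R)$. Both bounds suffice for large $R$.

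For $\|X\|\le R/2$ we have $F^U(X)=\mathsf f(U^\top X)+\frac12\|X-UU^\top X\|^2$. This satisfies the PL inequality and vanishes only at $Ux^*$. For $\|X\|\ge R/2$ we have $\nabla F^U=X+O(M)$ and $F^U=\frac12\|X\|^2+O(M\|X\|)$. In this region $F^U>0$ and $\|\nabla F^U\|^2/(2F^U)\ge\mu_0$ once $R$ is large, since $\mu_0<1$.

Finally, $F^U(0)\le\frac76f(0)\le\|x^*\|^2\le\sum_{j\ge1}256^{-j/m}\le m$. ∎

**Lemma 8 (Random Frames Stay Hidden).** *Let $U$ be uniform among $d\times D$ matrices with orthonormal columns $U_j$. Fix integers $0=k_0\le k_1\le\dots\le k_Q\le D$ with increments at most $1$, and let $d>Q+D$. A deterministic procedure chooses $X_1,\dots,X_Q$. After choosing $X_\nu$, it learns $U^\top X_\nu$ and $U_1,\dots,U_{k_\nu}$. Then*
$$Z=\max_{\nu\le Q}\ \max_{j>k_{\nu-1}}\frac{\langle U_j,X_\nu\rangle^2}{\|X_\nu\|^2}\qquad\text{satisfies}\qquad\mathbb EZ\le\frac{QD}{d-Q-D},$$
*where $0/0$ and empty maxima are read as $0$.*

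*Proof.* Let $V_\nu$ be the span of $X_1,\dots,X_\nu,U_1,\dots,U_{k_\nu}$, and let $\Pi_\nu$ be the projection onto it. Put
$$Y_\nu=\sum_{j>k_\nu}\|\Pi_\nu U_j\|^2=\|\Pi_\nu U\|_F^2-k_\nu .$$
Let $v_\nu$ be the unit vector along $X_\nu-\Pi_{\nu-1}X_\nu$, or $0$ if that vector vanishes.

Adjoining $X_\nu$ to $V_{\nu-1}$ increases the squared Frobenius norm by $\|U^\top v_\nu\|^2$. Adjoining a new column then increases it by at most $1$, while $k$ increases by $1$. Thus $Y_\nu\le Y_{\nu-1}+\|U^\top v_\nu\|^2$. The same quantity bounds each ratio in $Z$ at time $\nu$, because $X_\nu\in V_{\nu-1}+\mathbb Rv_\nu$. Hence $Z\le\sum_\nu\|U^\top v_\nu\|^2$.

Applying to $U$ an orthogonal map that fixes $V_{\nu-1}$ pointwise leaves the first $\nu-1$ answers unchanged. The conditional law of $U$ given these answers is therefore invariant under all such maps. The answers determine $v_\nu\in V_{\nu-1}^\perp$, and $\dim V_{\nu-1}^\perp\ge d-Q-D$. So $\mathbb E\langle U_j,v_\nu\rangle^2\le1/(d-Q-D)$. Sum over $j$ and $\nu$. ∎

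### A.2 Proof of Theorem 4.1

Take $H=\zeta+\sigma/\sqrt\Gamma$ for FedAvg and $H=0$ for Minibatch SGD. Define
$$\Delta_t=\big(\mathbb EF(\Theta^t)-F^*-\mathcal E_\star\big)_+,\qquad\mathcal N(\eta)=\frac\mu{2\lambda^2}\big[(b+4L\eta H)^2-b^2\big]+\frac{L\eta\sigma^2}{2\lambda C_p\Gamma}.$$

For Minibatch SGD, apply Lemma 1 with $\gamma=\eta_t$, $E=0$ and $v=\sigma^2/(C_p\Gamma)$. For FedAvg, apply it conditionally to each of the $\Gamma$ steps of $\bar\Theta^k$, with $\gamma=\eta_t/\Gamma$, $E=E_k$ and $v=\sigma^2/C_p$. Lemma 2 gives $\mathbb E(b+\|E_k\|)^2\le(b+4L\eta_tH)^2$. In both cases,
$$\Delta_{t+1}\le\alpha_t\Delta_t+(1-\alpha_t)\mathcal N(\eta_t),$$
where $\alpha_t=1-\lambda\eta_t$ or $\alpha_t=(1-\lambda\eta_t/\Gamma)^\Gamma$, respectively. Either way, $1-\lambda\eta_t\le\alpha_t\le e^{-\lambda\eta_t}$.

The first $T_0$ rounds use $\eta_t=1/(4L)$, so
$$\Delta_{T_0}\le\Delta e^{-\lambda T_0/(4L)}+\mathcal N\big(1/(4L)\big).$$

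For $t\ge T_0$, write $\eta_t=3/(\lambda s)$, where $s=s_0+t-T_0$ and $s_0=12L/\lambda\ge12$. The function $\varphi(s)=s^2\mathcal N(3/(\lambda s))$ is nondecreasing. Using $e^{-3/s}\le(s/(s+1))^3$ and $3(1+1/s)^3\le4$, we obtain
$$(s+1)^3\Delta_{t+1}\le s^3\Delta_t+4\varphi(s).$$
Telescoping up to $\bar s=s_0+T-T_0\ge T/2$ gives
$$\bar s^3\Delta_T\le s_0^3\Delta e^{-\lambda T_0/(4L)}+s_0\varphi(s_0)+4(\bar s-s_0)\varphi(\bar s).$$
Hence $\Delta_T\le\Delta e^{-\lambda T_0/(4L)}+4\mathcal N(6/(\lambda T))$, which is the stated bound. ∎

### A.3 Proof of Theorem 4.2

**Step 1: the oracle.** Fix $\pi\in(0,1]$ and draw an independent $\xi\sim\mathrm{Bernoulli}(\pi)$ for each query $X$. Write $x=U^\top X$. Let $\hat\Sigma_c(x)$ be $\Sigma_c(x)$ with entry $\operatorname{prog}(x)+1$, if it exists, multiplied by $\xi/\pi$. The oracle returns $F_c^U(X)$ and
$$g_c(X)=X+h_c(x)\nabla\chi_R(X)+\chi_R(X)\,U\hat\Sigma_c(x).$$
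Its mean is $\nabla F_c^U-B^U$. By Lemma 6, its variance is at most $c_2(1/\pi-1)$, where $c_2=36/\delta^2$.

**Step 2: slow progress.** Draw $U$ uniformly. We claim that, for $d$ large enough, every $T$-round algorithm with output $\hat X$ satisfies
$$T<\max\Big\{\frac{D_0}4,\ \frac{D_0}{2\pi C\Gamma}\Big\}\quad\Longrightarrow\quad\mathbb EF^U(\hat X)\ge2^{-15}m\,a_n^2. \tag{5}$$

List the queries round by round. Within a round, list all queries of the odd group before those of the even group, keeping each client's own order. Each query then depends only on earlier answers. Append $\hat X$ as query number $Q=C\Gamma T+1$.

Set $k_0=0$. For $\nu<Q$, let $k_\nu=k_{\nu-1}+1$ if $\xi_\nu=1$ and coordinate $k_{\nu-1}+1$ exists and is not blocked for the querying client. In all other cases, including $\nu=Q$, let $k_\nu=k_{\nu-1}$. This sequence does not depend on $U$. It obeys two bounds.

- Since $N$ is even, any three consecutive coordinates among the first $D_0$ contain a blocked one for each group. If $4T<D_0$, each group therefore advances $k$ by at most $2$ per round, and $k_Q\le4T<D_0$. When $C=\Gamma=1$, we have $k_Q\le T$ directly.
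- We have $\mathbb Ek_Q\le\pi C\Gamma T$. If $T<D_0/(2\pi C\Gamma)$, Markov's inequality gives $\mathbb P(k_Q<D_0)\ge1/2$.

So under the premise of (5), $k_Q<D_0$ with probability at least $1/2$.

Condition on the algorithm's seed and on all $\xi_\nu$. Consider a modified run in which the entries of $\hat\Sigma_c$ beyond position $k_\nu$ are deleted from answer $\nu$. The modified answer, including the loss value, is determined by $X_\nu$, $U^\top X_\nu$ and $U_1,\dots,U_{k_\nu}$. Lemma 8 therefore applies. For large $d$, the event $Z\le(\tau_0/R)^2$ has conditional probability at least $1/2$.

On this event the deletions change no answer. If $\|X_\nu\|\ge R$, then $\chi_R(X_\nu)=0$. Otherwise $\operatorname{prog}(U^\top X_\nu)\le k_{\nu-1}$, and Lemma 6 shows that $\hat\Sigma_c$ is supported on the first $k_\nu$ positions. By induction, the modified run coincides with the true run.

With probability at least $1/4$, this event and $k_Q<D_0$ both hold. Suppose they do. If $\|\hat X\|\le R$, then coordinates $u_{n+1},\dots,u_{n+m}$ of $U^\top\hat X$ are small, while their targets are at least $a_n/16$. If $\|\hat X\|>R$, then $\|\hat X-Ux^*\|\ge\|x^*\|$. In either case $\|\hat X-Ux^*\|^2\ge ma_n^2/1024$. Inequality (3), with $\mu_0\ge1/e$, proves (5).

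**Step 3: scaling.** Let $\rho=L_B/\mu$. If $\rho\ge1/e$, use the biased pair with $m=\lfloor1/\ln(1/\rho)\rfloor$, so that $e^{-1/m}\le\rho$. Otherwise use the unbiased pair with $m=1$. Since $\ln(1/\rho)\le2(1-\rho)$ on $[1/e,1]$, both cases give $m\ge\mu/(4\lambda)$.

Let $\kappa_0=2ec_1$, and let $N$ be the largest even integer not exceeding $L/(ec_1\mu)$. Then $N\ge2$ and $N\gtrsim L/\mu$. For an integer $J$ with $1\le J\le\log_{256}(\Delta/\epsilon)-2$, set
$$n=Jm,\qquad A=256^{J+2}\epsilon\le\Delta,\qquad\varrho^2=\frac{A\mu_0}{m\mu},\qquad\frac1\pi=1+\frac{m\sigma^2}{ec_2A\mu}.$$
Use the objectives $\frac AmF_c^U(\cdot/\varrho)$ and the oracles $\frac A{m\varrho}g_c(\cdot/\varrho)$.

This scaling multiplies the smoothness, PL and bias Lipschitz constants by $\mu/\mu_0$. It multiplies the variance by $A\mu/(m\mu_0)$. By Lemma 7, the scaled instance is $L$-smooth and $\mu$-PL, and its bias is $L_B$-Lipschitz and vanishes at the minimizer. Its variance is at most $\sigma^2$ and its initial gap is at most $\Delta$. Under the premise of (5), the expected final gap is at least
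$$2^{-15}A\,256^{-J}=2\epsilon .$$

**Step 4: the floor.** On a second copy of $\mathbb R^d$, draw an independent uniform unit vector $v$. Give every client the objective and oracle
$$F^{\rm fl}(X')=\frac\mu2\Big\|X'-\frac b\lambda v\Big\|^2,\qquad g^{\rm fl}(X')=\lambda X' .$$
The bias is $L_BX'-(\mu b/\lambda)v$. It is $L_B$-Lipschitz and has norm $b$ at the minimizer. Also $F^{\rm fl}(0)=\mathcal E_\star$.

Answers depend on $v$ only through $\langle v,X'\rangle$. Apply Lemma 8 with a single column that is never revealed, again counting the output as the last query. For large $d$,
$$\mathbb EF^{\rm fl}(\hat X')\ge\mathcal E_\star(1-\mathbb EZ)>\mathcal E_\star-\epsilon .$$

Now add the instances of Steps 3 and 4 on the product space. The smoothness, PL, bias Lipschitz and variance bounds are preserved. The bias at the minimizer has norm $b$, and the initial gap is at most $\mathcal E_\star+\Delta$. So the sum lies in $\mathcal P$.

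Conditionally on the randomness of one component, an algorithm for the sum is an algorithm for the other component. Both lower bounds therefore apply. Under the premise of (5), the expected gap averaged over $(U,v)$ exceeds $\mathcal E_\star+\epsilon$. Hence it does so for some fixed $(U,v)$.

**Step 5: the choice of $J$.** We have $D_0\ge JmN\gtrsim JL/\lambda$. The largest admissible $J$ is at least $\frac14\log_{256}(\Delta/\epsilon)$, and it gives
$$\frac{D_0}4\gtrsim\frac L\lambda\log\frac\Delta\epsilon .$$
The choice $J=1$ gives
$$\frac{D_0}{2\pi C\Gamma}\gtrsim\frac L\lambda\cdot\frac{m\sigma^2}{\mu\epsilon C\Gamma}\gtrsim\frac{L\sigma^2}{\lambda^2C\Gamma\epsilon}.$$
For a small universal $c_0$, one of these two choices satisfies the premise of (5). This proves (i).

**Step 6: the threshold.** Let $L_B\ge\mu$. Give every client the objective $\frac\mu2\|X'-\sqrt{2/\mu}\,v\|^2$ and the oracle $g_c=0$. The bias equals the gradient, so it is $\mu$-Lipschitz and vanishes at the minimizer. The initial gap is $1$. As in Step 4, the expected final gap is at least $1-\mathbb EZ$, which exceeds $\alpha$ for large $d$. This proves (ii). ∎

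## Appendix B. Discussion and Limitations

**The second-moment bound must be dropped.** Suppose that $\mathbb E\|g_c\|^2\le G^2$ everywhere, that Assumptions 1, 2 and 4 hold, and that $L_B<\mu$. Lemma 1 gives $(1-\rho)\|\nabla F\|\le G+b$, so PL makes $F$ bounded. But a gradient ascent step of size $1/L$ multiplies $F-F^*$ by at least $1+\mu/L$. Hence $F$ is constant. Karimi et al. (2026) note the same conflict for unbiased gradients. The bounded-divergence assumption of Tran et al. serves to estimate $b$ from the activation probabilities, and it does not enter their proof of (1).

**Scope.** Theorem 4.2 concerns the oracle model of Assumptions 1–4, in high dimension and with $L/\mu\ge\kappa_0$. We do not claim that a particular SMoE network realizes the hard instance. Corollary 1 places no bound on $\zeta$, and it is attained by Minibatch SGD. FedAvg attains it whenever the drift term of Theorem 4.1 is of lower order, for example when $b=0$, $\sigma>0$ and $\epsilon$ is small. The minimax complexity for a prescribed small $\zeta$ is not determined here.
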